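# A Sharp Threshold for Inertial Acceleration of Resolvent Iterations in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial algorithms in uniformly convex and uniformly smooth Banach spaces are usually proposed on the ground that inertia speeds up convergence. We study when this can be guaranteed for the resolvent $T=(J+\partial g)^{-1}J$ of a convex function $g$ with a minimizer. The criterion is the worst-case error in $g$ after $N$ evaluations of $T$. Every infinite-dimensional space of this kind has an arbitrarily close norm of the same kind in which no deterministic method improves on the order $1/N$ of Picard iteration. For $q$-uniformly convex and $s$-uniformly smooth spaces, put $\kappa=s+s/q-1$. We give a strongly convergent shrinking projection algorithm, inertial when $\kappa>1$, with error $O(N^{-\max\{1,\kappa\}})$. This order is optimal for a renorming of $L^q$ in the class, except possibly for a logarithmic factor when $\kappa=1$. Thus acceleration by a power of $N$ is available throughout the class exactly when $s>2q/(q+1)$.

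*2020 Mathematics Subject Classification.* 47J25, 47H09, 46B03, 90C25.

*Key words and phrases.* Inertial algorithm, Relatively nonexpansive mapping, Resolvent, Optimal rate, Renorming.

## 1. Introduction and Preliminaries

Inertial methods go back to Polyak [24], and in Hilbert spaces their benefit is a theorem. Iterating the resolvent of a convex function $N$ times gives an error of order $1/N$. Güler [13], following Nesterov, lowered this to $1/N^2$ by an inertial step. Many inertial schemes have since been carried over to Banach spaces, and we ask whether the gain in speed can be carried over too.

Let $X$ be a real Banach space with moduli of convexity and smoothness $\delta_X$ and $\rho_X$. Throughout, $1<s\le2\le q<\infty$, the conjugate exponents are $s'$ and $q'$, and
$$\kappa=s+\frac sq-1\le 2 .$$
The space is *$q$-uniformly convex* if $\delta_X(t)\ge ct^q$, and *$s$-uniformly smooth* if $\rho_X(t)\le Ct^s$. The letters $c,C$ denote positive constants that may change from line to line.

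For a differentiable convex function $f$, write $D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle$. Suppose that $X$ is uniformly convex and uniformly smooth, with normalized duality mapping $J$. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad D=\tfrac12\phi .$$
Then $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$ and
$$\langle t-y,Ju-Jt\rangle=D(y,u)-D(y,t)-D(t,u).\tag{1.1}$$
Alber's generalized projection $\Pi_Kx$ onto a nonempty closed convex set $K$ is the minimizer of $\phi(\cdot,x)$ over $K$.

Let $g:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and assume that it has a minimizer. Its *resolvent* is
$$Tu=(J+\partial g)^{-1}Ju=\operatorname*{argmin}_{x\in X}\{g(x)+D(x,u)\}.$$
This is the basic example of a relatively nonexpansive mapping [17], and its fixed point set $F(T)$ is $\operatorname{argmin}g$. Since $Ju-JTu\in\partial g(Tu)$, identity (1.1) gives
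$$g(Tu)+D(w,Tu)+D(Tu,u)\le g(w)+D(w,u),\qquad u,w\in X.\tag{1.2}$$
In particular $g(Tu)\le g(u)$. Summing (1.2) gives the classical estimate for Picard iteration [8]:
$$g(T^Nx)-\min g\le \frac{D(\hat x,x)}N,\qquad D(\hat x,T^Nx)\le D(\hat x,x),\qquad \hat x\in F(T).\tag{1.3}$$

In 2008, Takahashi, Takeuchi and Kubota [26] obtained strong convergence in Hilbert spaces by projecting the initial point onto a decreasing sequence of sets. In 2018, Chidume et al. [9] gave an inertial version for relatively nonexpansive mappings. Recently, Alizadeh and Moradlou [3] studied the scheme
$$\begin{cases}u_n=t_n+\mu_n(t_n-t_{n-1}),\\ z_n=J^{-1}(\rho_nJu_n+(1-\rho_n)JTu_n),\\ y_n=J^{-1}(\eta_nJz_n+(1-\eta_n)JTu_n),\\ K_{n+1}=\{z\in K_n:\phi(z,y_n)\le\phi(z,u_n)\},\qquad t_{n+1}=\Pi_{K_{n+1}}t_0 .\end{cases}$$
For suitable parameters, they proved that $t_n\to\Pi_{F(T)}t_0$ in every uniformly convex and uniformly smooth space. Their theorem contains no rate. They support the claimed gain in speed by three examples, each of which is the resolvent of a convex quadratic on a Hilbert space.

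The following definition covers all such schemes. An *$N$-step method* is a deterministic rule that chooses $u_1,\dots,u_N\in X$ successively, receives $Tu_k$ and $g(Tu_k)$ after each choice, and finally returns a point $v\in X$. The rule knows the norm completely and may use unlimited memory and computation. Put
$$\mathcal E_X(N)=\inf_{\text{methods}}\ \sup_g\ \big(g(v)-\min g\big),$$
where $g$ ranges over the functions as above that have a minimizer in the closed unit ball. By (1.3), $\mathcal E_X(N)\le1/(2N)$. The question is whether this order can be improved.

The analogous question for Bregman gradient methods was raised in [7, 16]. Dragomir et al. [11] answered it negatively for general kernels. Their kernel depends on $N$, degenerates to a nonsmooth function, and is available to the method only through oracles. Aguirre and Ostrovskii [1] obtained a negative answer for the entropy. The positive results in [15, 25, 28] use additional scaling conditions on the Bregman distance or on the iterates.

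The exponent $\kappa$ is that of Nemirovskii and Nesterov [19] for functions with Hölder continuous gradient. It is optimal there for local oracles [14], and [10] treats proximal steps built on powers of $\|x-u\|$. These lower bounds do not apply to $T$, since one evaluation of $T$ solves a global minimization problem. We know of no earlier sharp lower bound for resolvents in terms of the two moduli.

We shall use the following known facts.

**Lemma 1.1** ([2])**.** *If $X$ is uniformly convex and smooth and $K\subset X$ is nonempty, closed and convex, then $\phi(z,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(z,x)$ for all $z\in K$ and $x\in X$.*

**Lemma 1.2** ([6, 27])**.** *The following hold, with constants depending only on the exponents and on the constants in the moduli.*

(i) *$X$ is $s$-uniformly smooth if and only if $X^*$ is $s'$-uniformly convex. In that case*
$$\Big\|\frac{\xi+\zeta}2\Big\|^{s'}+c\|\xi-\zeta\|^{s'}\le\frac{\|\xi\|^{s'}+\|\zeta\|^{s'}}2,\qquad \xi,\zeta\in X^*.$$

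(ii) *If $X$ is $s$-uniformly smooth and $\|x\|,\|y\|\le r$, then $D(x,y)\le Cr^{2-s}\|x-y\|^s$.*

(iii) *If $X$ is smooth and $q$-uniformly convex, $1<m\le2$, $r>0$ and $\|x\|,\|y\|\le r$, then $D_{\|\cdot\|^m}(x,y)\ge cr^{m-q}\|x-y\|^q$.*

(iv) *$L^q$ is $q$-uniformly convex and $2$-uniformly smooth.*

**Lemma 1.3.** *Let $X$ be infinite-dimensional and uniformly convex.*

(i) *$X$ has an equivalent $s$-uniformly smooth norm for some $s>1$, and hence for all smaller $s>1$.*

(ii) *There is $M$ such that, for every $d\in\mathbb N$ and $\eta>0$, there are linear operators $I:\ell_2^d\to X$ and $P:X\to\ell_2^d$ with $PI=\mathrm{id}$, $\|P\|\le M$ and $\|y\|\le\|Iy\|\le(1+\eta)\|y\|$.*

Part (i) is Pisier's renorming theorem [22]. For (ii), apply Dvoretzky's theorem inside the uniformly complemented Euclidean subspaces provided by [12, 23]; see also [18].

The next lemma is a version for norms of the extension theorems of Azagra, Le Gruyer and Mudarra [4, 5]. We include a proof because we need its uniformity and its invariance.

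**Lemma 1.4.** *Let $Y$ be $s$-uniformly smooth and $M\ge1$. Let $Z=-Z$ be a nonempty subset of $Y\times Y^*$ such that, for all $(z,\zeta),(\tilde z,\tilde\zeta)\in Z$,*
$$\|z\|,\|\zeta\|\le M,\qquad\langle z,\zeta\rangle=1,\qquad\|\zeta-\tilde\zeta\|^{s'}\le M\big(1-\langle z,\tilde\zeta\rangle\big).\tag{1.4}$$
*Then $Y$ has an equivalent $s$-uniformly smooth norm $\nu$ with $\nu(z)=1$ and $\nabla\nu(z)=\zeta$ for all $(z,\zeta)\in Z$. Its equivalence and smoothness constants depend only on $M$, $s$ and the smoothness constant of $Y$. Every surjective linear isometry of $Y$ that preserves $Z$ also preserves $\nu$.*

*Proof.* Put $b=\frac12M^{-s'}$ and
$$G(\xi)=\sup_{(z,\zeta)\in Z}\{\langle z,\xi\rangle+b\|\xi-\zeta\|^{s'}\},\qquad \xi\in Y^*.$$
This function is even, convex and Lipschitz on bounded sets, and $G(0)\le\frac12$. Averaging the terms for $\pm(z,\zeta)$ gives $G(\xi)\ge b\|\xi\|^{s'}$. So $B=\{G\le1\}$ is the unit ball of an equivalent norm $\nu^*$. By reflexivity, $\nu^*$ is dual to $\nu(x)=\max_{\xi\in B}\langle x,\xi\rangle$.

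Let $\xi_1,\xi_2\in B$ have midpoint $\xi$. Lemma 1.2(i), applied to each term of the supremum, gives $G(\xi)\le1-t$ with $t=cb\|\xi_1-\xi_2\|^{s'}\le 1$. Let $L\ge1$ be a Lipschitz constant of $G$ on $2B$ with respect to $\nu^*$. Then $(1+t/L)\xi\in B$, so $\nu^*(\xi)\le1-t/(2L)$. Thus $\nu^*$ is $s'$-uniformly convex, and $\nu$ is $s$-uniformly smooth.

Let $(z,\zeta)\in Z$. By (1.4), $\zeta\in B$. Also $\langle z,\xi\rangle\le G(\xi)\le1$ on $B$. Hence $\nu(z)=1$, and $\zeta$ is the norming functional of $z$. The assertions on constants and isometries follow from the construction. □

This paper makes the following contributions.

- We construct norms, independent of $N$ and of the method, for which we prove lower bounds on $\mathcal E_X(N)$ (Theorem 2.1). In particular, uniform convexity and uniform smoothness do not guarantee any improvement of the order $1/N$.
- We give a strongly convergent algorithm that attains these bounds when $\kappa\ne1$ (Theorem 2.3).

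The construction of the norms is the main new step. The hard functions and the adversary argument adapt those of Nemirovsky and Yudin [20]. The algorithm combines the acceleration of [19, 21] with a Tikhonov term and the projections of [26].

## 2. Main Results

We begin with the lower bounds. Put
$$\ell(N)=\begin{cases}N^{-\kappa},&\kappa>1,\\ N^{-1}(\log(N+1))^{1-s},&\kappa=1,\\ N^{-1},&\kappa<1.\end{cases}$$
If $\|\cdot\|_\diamond$ is a new norm on $X$, then $X_\diamond$ denotes the renormed space. Resolvents on $X_\diamond$ are formed with its own duality mapping $J_\diamond$.

**Theorem 2.1.** *Let $0<\varepsilon\le1$.*

(i) *Every infinite-dimensional, uniformly convex and uniformly smooth Banach space $X$ has a uniformly convex and uniformly smooth norm with $\|x\|\le\|x\|_\diamond\le(1+\varepsilon)\|x\|$ such that, for some $c>0$,*
$$\frac cN\le\mathcal E_{X_\diamond}(N)\le\frac1{2N},\qquad N\ge1 .$$

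(ii) *For $1<s\le2\le q<\infty$, the space $X=L^q[0,1]$ has a $q$-uniformly convex and $s$-uniformly smooth norm with $\|x\|\le\|x\|_\diamond\le(1+\varepsilon)\|x\|$ such that, for some $c>0$,*
$$\mathcal E_{X_\diamond}(N)\ge c\,\ell(N),\qquad N\ge1 .$$

*Proof.* The upper bound in (i) is (1.3). We prove both lower bounds together, in five steps. In case (i), put $q=2$ and fix $s<4/3$ as in Lemma 1.3(i), so that $\kappa<1$ and $\ell(N)=1/N$.

Put
$$\beta=s'/q'-2\ge-1,\qquad\alpha=\min\{\beta/2,1\}\in[-\tfrac12,1].$$
Then $\beta(s-1)=1-\kappa$ and
$$(2+\alpha)q'>2 .\tag{2.1}$$
Indeed, (2.1) is clear if $\beta\ge0$, and otherwise $(2+\alpha)q'>(2+\beta)q'=s'\ge2$. For $n\ge2$, let $\Lambda_n$ be $1$, $\log(n+1)$ or $n^\beta$ according as $\beta$ is negative, zero or positive. Then
$$\ell(n)=n^{-\kappa}\Lambda_n^{1-s}\le 1/n .$$
All constants below are independent of $n$.

**Step 1.** *An inequality for steep vectors.*

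Fix $n\ge2$ and a Hilbert space $(H,|\cdot|)$ of dimension $n$. Define
$$L_n=\int_0^n(1+t)^{\alpha-1}dt,\qquad h(r)=\frac r{1+r}+\frac1{L_n}\int_0^r(1+t)^{\alpha-1}dt,\qquad\psi(v)=\int_0^{|v|}h(r)\,dr .$$
The function $h$ is increasing and concave, with $h(0)=0$ and $h(1)\ge\frac12$. So $\psi$ is convex on $H$, and $\nabla\psi(v)=h(|v|)v/|v|$. Since $L_n\ge\frac12$, we have $h(r)\le\min\{3r,2\}$ on $[0,n]$. Hence $h(r)/r\le5/(1+r)$ there.

Let $|v|,|w|\le n$ and $b=1+\max\{|v|,|w|\}$. Then
$$|\nabla\psi(v)-\nabla\psi(w)|\le\frac{10|v-w|}b,\qquad D_\psi(v,w)\ge\frac{b^{\alpha-1}}{2L_n}|v-w|^2 .\tag{2.2}$$
For the first estimate, assume $|v|\ge|w|$ and $v\neq0$. Since $h(r)/r$ decreases, the left side is at most
$$\frac{h(|v|)}{|v|}|v-w|+h(|w|)-\frac{h(|v|)}{|v|}|w|\le2\frac{h(|v|)}{|v|}|v-w| .$$
For the second, $h'\ge b^{\alpha-1}/L_n$ on $[0,b-1]$. So $\psi-\frac{b^{\alpha-1}}{2L_n}|\cdot|^2$ is convex on the ball of radius $b-1$.

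Call $x=(x_1,\dots,x_n)\in H^n$ *steep* if $|x_i|\le n$ for all $i$ and there is $j\in\{1,\dots,n\}$, called a *front* of $x$, such that
$$|x_i|\ge j-i\quad(i\le j),\qquad x_i=0\quad(i>j).$$
We claim that all steep $x,y$ satisfy
$$\Big(\sum_i|\nabla\psi(x_i)-\nabla\psi(y_i)|^{q'}\Big)^{s'/q'}\le C\Lambda_n\sum_iD_\psi(x_i,y_i).\tag{2.3}$$

Let $j$ be the larger of the two fronts. Indices $i>j$ contribute nothing. For $i\le j$ put
$$d=j-i+1,\qquad b_d=1+\max\{|x_i|,|y_i|\}\ge d,\qquad r_d=|x_i-y_i|/b_d\le2 .$$
Put $r_d=0$ for $d>j$, and let $W=\sum_dd^{1+\alpha}r_d^2$. Then $W\le4n^{2+\alpha}$. By (2.2),
$$W\le2L_n\sum_iD_\psi(x_i,y_i),$$
and the left side of (2.3) is at most $C\big(\sum_dr_d^{q'}\big)^{2+\beta}$.

For $m=1,2,4,\dots$, the bound $r_d\le2$ and Hölder's inequality give
$$\sum_{m\le d<2m}r_d^{q'}\le\min\big\{4m,\ W^{q'/2}m^{1-(2+\alpha)q'/2}\big\}.$$
The last exponent of $m$ is negative by (2.1).

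If $W\le1$, we sum the second bound and get $\big(\sum r_d^{q'}\big)^{2+\beta}\le CW^{s'/2}\le CW$. If $W>1$, we use the first bound for $m\le W^{1/(2+\alpha)}$ and the second for larger $m$. This gives $\sum r_d^{q'}\le CW^{1/(2+\alpha)}$. As $W\le4n^{2+\alpha}$, in both cases
$$\Big(\sum_dr_d^{q'}\Big)^{2+\beta}\le CW\max\{1,n^{\beta-\alpha}\}.$$
Finally, $L_n\max\{1,n^{\beta-\alpha}\}\le C\Lambda_n$ for each of the three signs of $\beta$. This proves (2.3).

**Step 2.** *A smooth norm with prescribed derivatives at steep vectors.*

Let $E_n=\mathbb R\times H^n$ have the norm $(|t|^q+\sum|x_i|^q)^{1/q}$. It embeds isometrically in $L^q$, so it is $s$-uniformly smooth with a constant independent of $n$. Put
$$\delta=n^{-1-1/q},\qquad\tau=\frac{\ell(n)}{6n}=\frac{\delta^s\Lambda_n^{1-s}}6,\qquad\Psi(x)=\tau\sum_i\psi(x_i).$$
Since $\tau n^2\le\frac16$, steep vectors $x,y$ satisfy
$$\delta\|x\|_q\le1,\qquad0\le\Psi(x)\le\tfrac13,\qquad\delta^{-1}\|\nabla\Psi(x)\|_{q'}\le\tfrac13,\qquad D_\Psi(x,y)\le1 .$$

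For steep $x$, put $p(x)=\langle x,\nabla\Psi(x)\rangle-\Psi(x)\in[0,\frac13]$ and
$$z_x=\frac{(1,\delta x)}{1+\Psi(x)}\in E_n,\qquad\zeta_x=\big(1-p(x),\ \delta^{-1}\nabla\Psi(x)\big)\in E_n^* .$$
Both have norm at most $2$, and a direct computation gives
$$\langle z_x,\zeta_y\rangle=1-\frac{D_\Psi(x,y)}{1+\Psi(x)}\in[0,1].\tag{2.4}$$
By convexity, $p(x)-p(y)\le\langle x,\nabla\Psi(x)-\nabla\Psi(y)\rangle$, and likewise with $x$ and $y$ exchanged. Hence $\|\zeta_x-\zeta_y\|\le2\delta^{-1}\|\nabla\Psi(x)-\nabla\Psi(y)\|_{q'}$. Now (2.3), the choice of $\tau$ and (2.4) give
$$\|\zeta_x-\zeta_y\|^{s'}\le C\delta^{-s'}\tau^{s'-1}\Lambda_nD_\Psi(x,y)\le CD_\Psi(x,y)\le C\big(1-\langle z_x,\zeta_y\rangle\big).$$

So $Z=\{\pm(z_x,\zeta_x):x\text{ steep}\}$ satisfies (1.4) with $M$ independent of $n$. For pairs of opposite signs this follows from $1+\langle z_x,\zeta_y\rangle\ge1$.

Lemma 1.4 yields an equivalent $s$-uniformly smooth norm $\nu_n$ on $E_n$, with all constants independent of $n$. It is unchanged when any one component $x_i$ changes sign. Let $e_1,\dots,e_n\in H$ be unit vectors, and for $a\in[0,n]^n$ write
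$$y(a)=(1,\delta a_1e_1,\dots,\delta a_ne_n).$$
The function $\nu_n(y(a))$ extends to an even convex function of each $a_i$. Therefore
$$\partial_{a_i}\nu_n(y(a))\ge0\qquad\text{for all }a\in[0,n]^n.\tag{2.5}$$
If $(a_ie_i)_i$ is steep, the prescribed values and derivatives give
$$\nu_n(y(a))\ge1,\qquad\partial_{a_i}\nu_n(y(a))=\tau h(a_i).\tag{2.6}$$

**Step 3.** *One norm on $X$ for all $n$.*

There are linear operators $I_n:E_n\to X$ and $P_n:X\to E_n$, $n\ge2$, such that
$$P_nI_n=\mathrm{id},\quad P_nI_m=0\ \ (m\ne n),\quad\sup_n\|P_n\|<\infty,\quad\|y\|\le\|I_ny\|\le(1+n^{-6})\|y\|.\tag{2.7}$$

In case (ii), $L^q$ is isometric to the $\ell_q$-sum of countably many copies of itself. In each copy, independent Gaussian variables span a complemented isometric copy of $\ell_2$. Assigning disjoint groups of $n+1$ copies to the spaces $E_n$ gives (2.7).

In case (i), $E_n$ is Euclidean and we argue by induction. Take $I,P$ from Lemma 1.3(ii), with $\eta=n^{-6}$ and $d$ large. Identify $E_n$ with a subspace of $\ell_2^d$ that lies in $\ker(P_mI)$ and is orthogonal to the range of $PI_m$ for every $m<n$. Let $I_n$ be the restriction of $I$ to $E_n$. Let $P_n$ be $P$ followed by the orthogonal projection onto $E_n$.

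Now consider all pairs $(I_nz,P_n^*\nabla\nu_n(z))$ with $n\ge2$ and $\nu_n(z)=1$. They form a bounded symmetric set, and this set satisfies (1.4). For two pairs with different $n$, the mixed pairing is zero. For the same $n$, put $\zeta=\nabla\nu_n(z)$ and $\tilde\zeta=\nabla\nu_n(\tilde z)$. The $s'$-uniform convexity of $\nu_n^*$ gives
$$c\|\zeta-\tilde\zeta\|^{s'}\le1-\nu_n^*\Big(\frac{\zeta+\tilde\zeta}2\Big)\le\frac{1-\langle z,\tilde\zeta\rangle}2 .$$

Apply Lemma 1.4 to $X$ equipped with an equivalent $s$-uniformly smooth norm. We obtain an equivalent $s$-uniformly smooth norm $\nu$ with $\nu\circ I_n=\nu_n$ for all $n$. Define
$$\|x\|_\diamond^2=\|x\|^2+\varepsilon_0\,\nu(x)^2,$$
with $\varepsilon_0>0$ so small that $\|x\|_\diamond\le(1+\varepsilon)\|x\|$.

The space $X_\diamond$ embeds isometrically in the $\ell_2$-sum of $(X,\|\cdot\|)$ and $(X,\nu)$. So it is uniformly smooth, and it is $s$-uniformly smooth in case (ii). For $x,y$ in its unit ball, the convexity of $\nu^2$ gives
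$$1-\Big\|\frac{x+y}2\Big\|_\diamond^2\ge\frac{\|x\|^2+\|y\|^2}2-\Big\|\frac{x+y}2\Big\|^2=D\Big(x,\frac{x+y}2\Big)+D\Big(y,\frac{x+y}2\Big).$$
The square of a uniformly convex norm is uniformly convex on bounded sets, so $X_\diamond$ is uniformly convex. In case (ii), it is $q$-uniformly convex by Lemma 1.2(iii).

**Step 4.** *One evaluation uncovers at most one new direction.*

Given unit vectors $e_1,\dots,e_n\in H$, write $x(a)=I_ny(a)=f_0+\sum_ia_if_i$. Here $f_i$ depends linearly on $e_i$ alone. Put $\gamma=\varepsilon_0\tau/2$ and define
$$g(x(a))=\gamma\Big(\max_{1\le i\le n}(n-i-a_i)+\frac1{2n}\sum_{i=1}^na_i\Big),\qquad a\in[0,n]^n,$$
with $g=\infty$ elsewhere. This function is convex and lower semicontinuous. Its domain is compact and lies in the ball of radius $4$ of $X_\diamond$. Let $T$ be its resolvent on $X_\diamond$.

We have $\tau/\delta=\ell(n)n^{1/q}/6\ge n^{-3/2}/6$. So there is $n_0$ such that
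$$\frac\gamma{2n}>9\delta n^{-3},\qquad n\ge n_0 .\tag{2.8}$$

*Claim. Let $n\ge n_0$, $1\le k\le n$ and $u\in X$. Suppose that $|\langle f_i,J_\diamond u\rangle|\le\delta n^{-3}$ for all $i\ge k$. Then $Tu=x(a)$ with $a_j=0$ for all $j>k$.*

We first estimate the contribution of the original norm. Put $t=n^{-3}$, and let $w\in E_n$ have $e_i$ as its $i$th $H$-component and zeros elsewhere. Since $a_i\ge0$, we have $\|y(a)-tw\|^q\le\|y(a)\|^q+t^q$. As $q\ge2$, it follows that $\|y(a)-tw\|^2\le\|y(a)\|^2+t^2$. Using (2.7) and $\|y(a)\|\le2$, we get
$$\|x(a)-tI_nw\|^2\le\|x(a)\|^2+16t^2 .$$
Since $f_i=\delta I_nw$, convexity gives
$$\langle f_i,Jx(a)\rangle\ge-8\delta n^{-3}.\tag{2.9}$$

Now let $Tu=x(a)$. Then $a$ minimizes
$$g(x(a))+\tfrac12\|x(a)\|^2+\tfrac{\varepsilon_0}2\nu_n(y(a))^2-\langle x(a),J_\diamond u\rangle$$
over $[0,n]^n$. The optimality conditions provide weights $\lambda_i\ge0$ with sum $1$, supported on the indices that maximize $n-i-a_i$. Whenever $a_i>0$, they satisfy
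$$\gamma\lambda_i\ge\frac\gamma{2n}+\langle f_i,Jx(a)\rangle-\langle f_i,J_\diamond u\rangle+\varepsilon_0\nu_n(y(a))\,\partial_{a_i}\nu_n(y(a)).$$
By (2.5), (2.8) and (2.9),
$$\gamma\lambda_i>\varepsilon_0\nu_n(y(a))\,\partial_{a_i}\nu_n(y(a))\ge0\qquad\text{if }i\ge k\text{ and }a_i>0.\tag{2.10}$$

Suppose that $a_j>0$ for some $j>k$, and take the largest such $j$. By (2.10), $\lambda_j>0$, so $j$ maximizes $n-i-a_i$. Hence $a_i\ge j-i$ for all $i\le j$. Thus $(a_ie_i)_i$ is steep with front $j$, and $a_{j-1}\ge1$. Now (2.10) with $i=j-1$ and (2.6) give
$$\gamma\ge\gamma\lambda_{j-1}>\varepsilon_0\tau h(1)\ge\gamma .$$
This contradiction proves the claim.

**Step 5.** *The adversary.*

Fix an $N$-step method on $X_\diamond$, and let $n=\max\{n_0,2N+2\}$. Let $g_k$ agree with $g$ at the points $x(a)$ with $a_{k+1}=\dots=a_n=0$, and be $\infty$ elsewhere. The function $g_k$ depends only on $e_1,\dots,e_k$.

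When the method chooses $u_k$, select the unit vector $e_k$ so that $\langle f_k,J_\diamond u_m\rangle=0$ for all $m\le k$. Answer with the resolvent of $g_k$ at $u_k$ and the corresponding value of $g_k$.

When the method returns $v$, select $e_{N+1},\dots,e_n$ so that $\langle f_i,J_\diamond u_m\rangle=0$ for all $i>N$ and $m\le N$. Require also that $e_{N+1}$ be orthogonal to the $(N+1)$th $H$-component of $P_nv$. Each choice involves at most $N+1<\dim H$ linear conditions, so it is possible.

By the claim, $Tu_k$ lies in the domain of $g_k$, so it equals the answer that was given. Hence the method, run on $g$, returns $v$.

If $g(v)<\infty$, then $v=x(a)$, and the last orthogonality condition forces $a_{N+1}=0$. So $g(v)\ge\gamma(n-N-1)\ge\gamma n/2$. The choice $a_i=n-i$ shows that $\min g\le\gamma n/4$. Therefore
$$g(v)-\min g\ge\frac{\gamma n}4=\frac{\varepsilon_0}{48}\,\ell(n)\ge c\,\ell(N).$$

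Finally, $g(4\,\cdot)/16$ has its domain in the unit ball, and its resolvent is $T(4\,\cdot)/4$. This rescaling is a bijection on methods and divides errors by $16$. The proof is complete. □

**Remark 2.2.** The same lower bounds hold for the dual fixed point residual. After rescaling, the hard functions have their domains in the unit ball. Since $J_\diamond v-J_\diamond Tv\in\partial g(Tv)$,
$$g(Tv)-\min g\le2\|J_\diamond v-J_\diamond Tv\|_{X_\diamond^*}.$$
Apply the proof to the $(N+1)$-step method that returns $Tv$. It shows that every $N$-step method leaves a residual of at least $c\,\ell(N)$ for some $g$.

We turn to the upper bound. Let $X$ be $q$-uniformly convex and $s$-uniformly smooth. For $x\in X$, we define a point $A_Nx$ using $N$ evaluations of $T$.

If $\kappa\le1$, put $A_Nx=T^Nx$. If $\kappa>1$, fix an integer $k_0\ge6$ and put
$$\theta_k=\frac3k,\qquad\eta_k=\Big(\frac{k_0}k\Big)^\kappa,\qquad\Omega(r)=\|x\|^{2-s}r^s+r^2,\qquad\omega(z)=\Omega(\|z-x\|),$$
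with the convention $0^0=1$. Start from $t_{k_0}=Tx$, $z_{k_0}=x$ and $\xi_{k_0}=0$. For $k\ge k_0$ let
$$\begin{cases}u_k=t_k+\theta_k(z_k-t_k),\\ t_{k+1}=TJ^{-1}\big(\eta_{k+1}Jx+(1-\eta_{k+1})Ju_k\big),\\ \xi_{k+1}=(1-\theta_k)\xi_k+\theta_k(1-\eta_{k+1})(Ju_k-Jt_{k+1}),\\ z_{k+1}=\operatorname*{argmin}_z\{\langle z,\xi_{k+1}\rangle+\eta_{k+1}\omega(z)\}.\end{cases}\tag{2.11}$$
Put $A_Nx=t_{k_0+N-1}$. The first line of (2.11) is the inertial step, in Nesterov's form. The last line is a one-variable minimization along the ray from $x$ in the direction $-J^{-1}\xi_{k+1}$.

**Theorem 2.3.** *Let $X$ be $q$-uniformly convex and $s$-uniformly smooth. There are $k_0$ and $C$, depending only on $s$, $q$ and the constants in the moduli, with the following property. Let $T$ be the resolvent of a proper, convex, lower semicontinuous function $g$ that has a minimizer. For $x_0\in X$ and $K_0=X$, define*
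$$\begin{cases}v_n=A_{2^n}x_n,\\ K_{n+1}=\{z\in K_n:\phi(z,Tx_n)\le\phi(z,x_n)\},\\ x_{n+1}=\Pi_{K_{n+1}}x_0 .\end{cases}$$
*Then $\{v_n\}$ converges strongly to $\hat x=\Pi_{F(T)}x_0$. Computing $v_0,\dots,v_n$ takes $N_n=2^{n+1}-1$ evaluations of $T$, and*
$$g(v_n)-\min g\le C\,(\|x_0\|+\|\hat x\|)^2\,N_n^{-\max\{1,\kappa\}} .$$

*Proof.* The first two steps concern (2.11), so in them $\kappa>1$.

**Step 1.** *A recursion.*

Put
$$G_k=g-\min g+\eta_kD(\cdot,x),\qquad m_k=\min_z\{\langle z-\hat x,\xi_k\rangle+\eta_k\omega(z)\},\qquad V_k=G_k(t_k)-m_k .$$
Write $\theta=\theta_k\le\frac12$. Since $1<\kappa\le2$,
$$\tfrac14\theta\eta_k\le\eta_k-\eta_{k+1}\le\tfrac23\theta\eta_k .\tag{2.12}$$

The definition of $t_{k+1}$ shows that $\sigma=(1-\eta_{k+1})(Ju_k-Jt_{k+1})$ belongs to $\partial G_{k+1}(t_{k+1})$. Put
$$w=(1-\theta)t_k+\theta\hat x,\qquad y=(1-\theta)t_k+\theta z_{k+1}.$$
By (1.1), $\langle t_{k+1}-y,\sigma\rangle\le D(y,u_k)$. The subgradient inequality at $w$, convexity and (2.12) give
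$$G_{k+1}(t_{k+1})\le(1-\theta)G_k(t_k)-\tfrac18\theta\eta_kD(t_k,x)+\theta\eta_kD(\hat x,x)+\theta\langle z_{k+1}-\hat x,\sigma\rangle+D(y,u_k).$$
Next, $\xi_k+\eta_k\nabla\omega(z_k)=0$. Together with (2.12), this gives
$$m_{k+1}\ge(1-\theta)\big(m_k+\eta_kD_\omega(z_{k+1},z_k)\big)+\theta\langle z_{k+1}-\hat x,\sigma\rangle+\tfrac13\theta\eta_k\,\omega(z_{k+1}).$$
Subtracting, we obtain
$$V_{k+1}\le(1-\theta)V_k+\theta\eta_kD(\hat x,x)+D(y,u_k)-\tfrac18\eta_kS,\tag{2.13}$$
where $S=D_\omega(z_{k+1},z_k)+\theta\,\omega(z_{k+1})+\theta D(t_k,x)$.

**Step 2.** *For large $k_0$, we have $D(y,u_k)\le\frac18\eta_kS$.*

Put
$$d=\|z_{k+1}-z_k\|,\qquad r=\max\{\|z_k-x\|,\|z_{k+1}-x\|\},\qquad\rho=\max\{\|t_k\|,\|x\|+r\}.$$
We may assume $d>0$. By Lemma 1.2(iii), $D_\omega(z_{k+1},z_k)\ge c\,\Omega(r)(d/r)^q$. Also, either $d\ge r/2$ or $\omega(z_{k+1})\ge\Omega(r)/4$. Using $A+B\ge A^{s/q}B^{1-s/q}$ for $A,B\ge0$, we get
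$$S\ge c\,\Omega(r)\big((d/r)^q+\theta\big)\ge c\,\theta^{1-s/q}(\|x\|+r)^{2-s}d^s .$$

If $\|t_k\|>2(\|x\|+r)$, then $D(t_k,x)\ge\rho^2/8$ and $D_\omega(z_{k+1},z_k)\ge cr^{2-q}d^q\ge c\rho^2(d/\rho)^q$. In that case $S\ge c\rho^2((d/\rho)^q+\theta)$. So in all cases
$$S\ge c\,\theta^{1-s/q}\rho^{2-s}d^s .$$
Since $\|y\|,\|u_k\|\le\rho$ and $\|y-u_k\|=\theta d$, Lemma 1.2(ii) yields
$$D(y,u_k)\le C\rho^{2-s}\theta^sd^s\le C\theta^\kappa S .$$
As $\eta_k=(k_0/3)^\kappa\theta^\kappa$, the assertion holds once $(k_0/3)^\kappa\ge8C$.

By (1.2), $V_{k_0}\le D(\hat x,x)$. Now (2.12) and (2.13) give $V_k\le3\eta_kD(\hat x,x)$ by induction. Since $m_k\le\eta_k\omega(\hat x)$, we conclude that
$$g(t_k)-\min g+\eta_kD(t_k,x)\le\eta_k\big(3D(\hat x,x)+\omega(\hat x)\big).\tag{2.14}$$

**Step 3.** *The sequence $\{x_n\}$ converges to $\hat x$.*

We follow [3, 26]. The sets $K_n$ are closed and convex, and they contain $F(T)$ by (1.2). So $\phi(x_n,x_0)$ is nondecreasing and at most $\phi(\hat x,x_0)$. In particular $\|x_n\|\le2R$, where $R=\|x_0\|+\|\hat x\|$.

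By Lemma 1.1, $\phi(x_m,x_n)\le\phi(x_m,x_0)-\phi(x_n,x_0)$ for $m\ge n$. Hence, by Lemma 1.2(iii), $\{x_n\}$ is a Cauchy sequence. Let $\bar x$ be its limit. From $\phi(x_{n+1},Tx_n)\le\phi(x_{n+1},x_n)\to0$ we get $Tx_n\to\bar x$.

The subgradients $Jx_n-JTx_n\in\partial g(Tx_n)$ therefore tend to zero, so $\bar x\in F(T)$. Since $\phi(\bar x,x_0)\le\phi(\hat x,x_0)$, we have $\bar x=\hat x$.

**Step 4.** *The rate and the convergence of $\{v_n\}$.*

Put $\epsilon_n=R^{2-s}\|x_n-\hat x\|^s$. Then $\epsilon_n\le9R^2$ and $\epsilon_n\to0$. Apply (2.14) if $\kappa>1$, and (1.3) if $\kappa\le1$, with $x=x_n$. By Lemma 1.2(ii),
$$g(v_n)-\min g\le C\epsilon_n2^{-n\max\{1,\kappa\}}.$$
The same estimates give $D(v_n,x_n)\le C\epsilon_n$ in the first case and $D(\hat x,v_n)\le C\epsilon_n$ in the second. Thus $\{v_n\}$ is bounded, and $v_n\to\hat x$ by Lemma 1.2(iii). The count of evaluations holds because $Tx_n$ is the first value used in computing $v_n$. □

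The two theorems determine the threshold.

**Corollary 2.4.** *Consider the class of all $q$-uniformly convex and $s$-uniformly smooth Banach spaces.*

(i) *Every $X$ in the class satisfies $\mathcal E_X(N)=O(N^{-\max\{1,\kappa\}})$. If $\kappa\ne1$, this is the exact order for some $X$ in the class.*

(ii) *Every $X$ in the class satisfies $\mathcal E_X(N)=O(N^{-p})$ for some $p>1$ if and only if $s>2q/(q+1)$.*

*Proof.* Apply Theorem 2.3 with $x_0=0$, for which $\hat x$ is the minimizer of least norm, and return the last $v_n$ with $N_n\le N$. Compare with Theorem 2.1(ii). Finally, $\kappa>1$ is equivalent to $s>2q/(q+1)$. □

**Corollary 2.5.** *For every $p\in[1,2]$ and $\varepsilon>0$, the Hilbert space $L^2[0,1]$ has a $2$-uniformly convex and uniformly smooth norm, within a factor $1+\varepsilon$ of its usual norm, for which $\mathcal E(N)$ has exact order $N^{-p}$.*

*Proof.* Take $q=2$ in Theorems 2.1(ii) and 2.3. Use $s=2(p+1)/3$ if $p>1$, and any $s\in(1,4/3)$ if $p=1$. □

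## 3. Illustrations

The following examples are exact calculations.

### 3.1. Finite Dimensional Case

**Example 3.1.** This example shows where the threshold comes from. Let $\kappa<1$ in Step 2 of the proof of Theorem 2.1, so that $\tau=1/(6n^2)$. Note that $|v|/4\le\psi(v)\le2|v|$ for $1\le|v|\le n$.

For a flat vector with $|x_i|=m\in[1,n]$ for all $i$,
$$\|\delta x\|_q=\frac mn,\qquad\Psi(x)\ge\frac m{24n}.$$
So $\Psi$ grows linearly down to the scale $1/n$, and it cannot serve directly in a uniformly smooth norm.

For a ramp $|x_i|=(m+1-i)_+$ with $m\in\{1,\dots,n\}$, which is steep,
$$\|\delta x\|_q\asymp(m/n)^{1+1/q},\qquad\Psi(x)\asymp(m/n)^2\asymp\|\delta x\|_q^{2q/(q+1)} .$$
On ramps, therefore, $\Psi$ has exactly the critical order of smoothness. Step 4 of that proof shows that the resolvent could uncover two new directions only at a steep vector. It is thus enough to keep $\Psi$ at steep vectors and to replace it elsewhere.

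### 3.2. Infinite Dimensional Case

**Example 3.2.** For the renormings of $L^q[0,1]$ in Theorem 2.1(ii), the two theorems give the following orders.

| $q$ | $s$ | Order of $\mathcal E(N)$ |
|---|---|---|
| $2$ | $2$ | $N^{-2}$ |
| $2$ | $3/2$ | $N^{-5/4}$ |
| $2$ | $4/3$ | between $N^{-1}(\log N)^{-1/3}$ and $N^{-1}$ |
| $2$ | $<4/3$ | $N^{-1}$ |
| $4$ | $2$ | $N^{-3/2}$ |
| $4$ | $<8/5$ | $N^{-1}$ |

In the fourth and sixth rows, no choice of control sequences in the schemes of [3, 9] improves the worst-case order of Picard iteration.

**Conclusion.** Uniform convexity and uniform smoothness suffice for strong convergence of inertial shrinking projection methods, but they do not suffice for acceleration. For resolvents of convex functions, the moduli guarantee a gain by a power of $N$ exactly when $s>2q/(q+1)$. In infinite dimensions, an arbitrarily small change of norm can remove any gain in order.

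Two questions remain open here. On the critical line $\kappa=1$, our bounds differ by the factor $(\log N)^{s-1}$. Also, our hard functions take the value $+\infty$, so we do not settle the corresponding problem for gradient evaluations of relatively smooth functions.
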